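# Sharp Constants for Shrinkage Estimation of Functions of Noisy Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $n\times n$ matrix $A$ is observed in Wigner noise of level $\sigma$, and $h(A)$ is to be estimated. Lolas and Ying identified the optimal limiting shrinker, which depends on the unknown spectrum of $A$. We determine the cost of not knowing that spectrum, including the constant. For Gaussian noise and piecewise smooth continuous $h$, the local minimax regret is $(C+o(1))/\log^2 n$, where $C$ is expressed through Bernstein's constant and a conformal radius. One estimator attains this bound for all Wigner noise with bounded fourth moments. We also find the exact resolution limit of shrinkage. The oracle can be matched uniformly for functions of bandwidth $\xi\log n/\sigma$ if $\xi<\sqrt2\,e/\pi$, and it cannot if $\xi>\sqrt2\,e/\pi$.

## 1. Introduction

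### 1.1. Problem and Assumptions

We observe $\hat A=A+\sigma n^{-1/2}Z$ and wish to estimate $h(A)$ in Frobenius loss. Write $\mu_A$ for the empirical spectral distribution of $A$, and $(\hat\lambda_i,\hat w_i)$ for the eigenpairs of $\hat A$.

**Assumptions 1.1.**

1. $A$ is a deterministic real symmetric matrix with $\|A\|\le R$. The constants $R$ and $\sigma>0$ are fixed and known.
2. $Z$ is real symmetric. Its entries on and above the diagonal are independent and centered, with uniformly bounded fourth moments. The off-diagonal entries have variance 1.

The noise is *GOE* if it is Gaussian with diagonal variance 2.

Among matrices with eigenvectors $\hat w_i$, the closest to $h(A)$ is the oracle $\sum_i d_i\hat w_i\hat w_i^\top$, where $d_i=\hat w_i^\top h(A)\hat w_i$. The main theorem of Lolas and Ying [LY, Theorem 3.1] gives the best fixed shrinkage function $f_h^*$ when $\mu_A\to H$. Since $f_h^*$ depends on $H$, it leaves open how close an estimator can come to the oracle. We measure this by the regret
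$$\operatorname{Reg}(\Psi;A,h)=\frac1n\mathbb E\|\Psi(\hat A)-h(A)\|_F^2-\frac1n\mathbb E\Big\|\sum_i d_i\hat w_i\hat w_i^\top-h(A)\Big\|_F^2 .$$
If $\Psi=\sum_i\tilde d_i\hat w_i\hat w_i^\top$, the regret equals $n^{-1}\mathbb E\sum_i(\tilde d_i-d_i)^2$.

Let $\mathcal P$ be the compact space of probability measures on $[-R,R]$ with the 1-Wasserstein metric, and let $\mathcal N_\delta$ be the closed $\delta$-ball around $H\in\mathcal P$. The local minimax regret is
$$\mathcal R_n(h,H,\delta)=\inf_\Psi\ \sup_{A:\,\mu_A\in\mathcal N_\delta}\operatorname{Reg}(\Psi;A,h),$$
where the infimum is over all measurable estimators.

### 1.2. Our Contributions

1. We give an estimator, which does not use $H$, and bound its regret by an explicit local approximation error of $h$. For GOE noise we prove the corresponding lower bound for all estimators (Theorem 3.1).
2. The two bounds agree, constants included, for continuous piecewise $C^1$ functions, for $|t|^\alpha$, and for the Lipschitz class (Corollary 3.1). For example, if $h(t)=\max(t,0)$ and $H=\delta_0$, the local minimax regret is asymptotic to $(\pi\beta_1\sigma/8)^2/\log^2n$, where $\beta_1=0.2801\ldots$ is Bernstein's constant.
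3. We show that shrinkage has a sharp resolution limit at frequency $(\sqrt2\,e/\pi)\log n/\sigma$ (Theorem 3.2), and we find a least favorable spectrum in closed form (Theorem 2.1).

The lower bounds are proved only for GOE noise. We make no claim about the computational cost of the estimator.

### 1.3. Related Work

For $h(t)=t$, the limiting shrinker was derived by Bun, Allez, Bouchaud and Potters [BABP], following work of Ledoit and Péché [LP] on covariance matrices. Lolas and Ying [LY] treat continuous $h$ and prove consistency results for their algorithms, without rates. Concentration of the individual $d_i$ is a case of eigenstate thermalization, proved in the bulk in [CEHK] and for arbitrary deformations in [CEH]. When all moments exist, those results are much finer than our auxiliary Theorem 2.2, whose two-resolvent argument comes from [CES]. Their approximations to $d_i$ still depend on the unknown spectrum.

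Free deconvolution by subordination was developed in [ATV], and rates were obtained in [T] and [MNPRT]. The last paper estimates the density from which the eigenvalues of $A$ are sampled, with a variance bound that is useful at frequencies below $\log n/(4\sigma)$. Harmonic measure is the classical tool for analytic continuation from noisy data; see [GH]. Lu [Lu] recently used it to find an optimal exponent in high-dimensional regression. We know of no earlier sharp regret constant or sharp resolution threshold for the present model.

Several methods below are borrowed. Duality between approximation and pairs of priors is used in [LNS] and [CL]; Cai and Low obtained Bernstein's constant this way in the Gaussian sequence model. Taking the midpoint of all feasible values is standard in optimal recovery. Second-moment bounds for spiked matrices appear in [PWBM], and the expansion in Section 5.1 follows [KKP]. Theorem 2.1 is an extremal problem of Teichmüller–Jenkins type [J], and its extremal domain is a dilate of the classical domain of convergence of Kapteyn series.

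### 1.4. Organization of the Paper

Section 2 contains the tools from free probability and random matrix theory. Section 3 presents the estimator and the main results. Section 4 describes what the data reveal about the spectrum of $A$. All proofs are in Section 5.

Replacing $(\hat A,h)$ by $(\hat A/\sigma,h(\sigma\,\cdot))$, **we take $\sigma=1$ from now on.** We write
$$L=\log n,\qquad \eta=e^{-\sqrt L},\qquad \kappa_n=n^{-1}e^{L^{2/3}} .$$
Thus $\eta^{-1}=n^{o(1)}$, while $\eta$ is eventually smaller than any power of $1/L$.

## 2. The Subordination Domain and the Oracle Quantities

For a compactly supported probability measure $\nu$, put
$$m_\nu(\zeta)=\int\frac{d\nu(t)}{t-\zeta},\qquad \phi_\nu(\zeta)=\int\frac{d\nu(t)}{|t-\zeta|^2},\qquad \Xi_\nu(\zeta)=\zeta-m_\nu(\zeta).$$
Then $\operatorname{Im}\Xi_\nu=(1-\phi_\nu)\operatorname{Im}\zeta$ and $|m_\nu|^2\le\phi_\nu$. Let $\hat\nu$ be the free convolution of $\nu$ with the standard semicircle law.

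**Proposition 2.1** (Biane [B])**.** *The map $\Xi_\nu$ sends $\{\zeta\in\mathbb C^+:\phi_\nu(\zeta)<1\}$ conformally onto $\mathbb C^+$. Its inverse is $\omega_\nu(z)=z+m_{\hat\nu}(z)$, which extends continuously to $\mathbb R$. The measure $\hat\nu$ has density $\operatorname{Im}\omega_\nu/\pi$. If $\nu\in\mathcal P$, it is supported in $[-R-2,R+2]$.*

Write $v(x)=\operatorname{Im}\omega_H(x)$. For bounded Borel $h$, $z\in\mathbb C^+$ and $v(x)>0$, define
$$f_{h,\nu}(z)=\frac{\int h(t)|t-\omega_\nu(z)|^{-2}d\nu(t)}{\int|t-\omega_\nu(z)|^{-2}d\nu(t)},\qquad f_h^*(x)=\int\frac{h(t)\,dH(t)}{|t-\omega_H(x)|^2}.$$
Both are weighted averages of $h$. The second is the shrinker $v_h/v$ of [LY].

The set $D_H=\{\zeta\in\mathbb C:\phi_H(\zeta)>1\}$ is open and lies within distance 1 of $\operatorname{supp}H$. It contains the segment $[\bar\zeta,\zeta]$ whenever it contains $\zeta$, so its components are simply connected. Also $H(D_H)=1$, by Lemma 5.1.

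**Definition 2.1.** For real $t\in D_H$, let $\psi_t$ be the conformal map from the unit disc onto the component of $D_H$ containing $t$, with $\psi_t(0)=t$ and $\psi_t'(0)>0$. Set
$$r_H(t)=\psi_t'(0),\qquad \tau_H(t)=\frac{4}{\pi r_H(t)} .$$
For real $t\notin D_H$, set $\tau_H(t)=1$.

It will turn out that the data determine $\mu_A$ near $t\in D_H$ up to frequency $\tau_H(t)L$. The next theorem identifies the worst case.

**Theorem 2.1.** *For every compactly supported $H$ and every real $t\in D_H$,*
$$r_H(t)\le\frac{2\sqrt2}{e},\qquad\text{equivalently}\qquad \tau_H(t)\ge\xi_*:=\frac{\sqrt2\,e}{\pi}=1.2236\ldots$$
*Equality holds at $t=0$ for the probability measure $H_*$ with density*
$$\frac1\pi\int_{|t|}^{\sqrt2}\frac{\sqrt{2-x^2}}{x}\,dx,\qquad |t|<\sqrt2 .$$

Let $x_i$ be the point of the grid $\eta\mathbb Z\cap[-R-4,R+4]$ nearest to $\hat\lambda_i$, and put $z_i=x_i+\mathrm i\eta$. Let
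$$\|F\|_n=\sup\{|F(z)|:\operatorname{Im}z\ge\eta,\ |z|\le R+5\}.$$

**Theorem 2.2.** *Under Assumptions 1.1, for large $n$, uniformly in $A$ and in $|h|\le1$:*

1. $\mathbb P(\|m_{\mu_{\hat A}}-m_{\widehat{\mu_A}}\|_n>\kappa_n)\le\eta$.
2. $n^{-1}\mathbb E\sum_i(d_i-f_{h,\mu_A}(z_i))^2\le C\eta^{1/3}$.

## 3. Main Results

### 3.1. Midrange Nonlinear Shrinkage

The estimator uses every spectrum that is compatible with the data.

**Algorithm 3.1.**

1. Form $\mathcal C=\{\nu\in\mathcal P:\|m_{\mu_{\hat A}}-m_{\hat\nu}\|_n\le\kappa_n\}$.
2. Set $\hat d_i=\frac12\big(\max_{\nu\in\mathcal C}f_{h,\nu}(z_i)+\min_{\nu\in\mathcal C}f_{h,\nu}(z_i)\big)$, or $\hat d_i=0$ if $\mathcal C$ is empty.
3. Output $\hat\Psi=\sum_i\hat d_i\hat w_i\hat w_i^\top$.

### 3.2. The Exact Regret

We allow the function $h=h_n$ to depend on $n$. Let $\mathcal B_n(\tau)$ be the set of entire functions of exponential type at most $\tau L$ that are real and bounded by $L$ on $\mathbb R$. Such functions satisfy $|g(\zeta)|\le Ln^{\tau|\operatorname{Im}\zeta|}$. Put
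$$E_n(\tau;J)=\inf_{g\in\mathcal B_n(\tau)}\ \sup_J|h_n-g| .$$

**Assumption 3.1.** The functions $h_n:\mathbb R\to\mathbb R$ are continuous and uniformly bounded. There are numbers $\varepsilon_n\in[L^{-C},1]$, for some constant $C$, such that $E_n(\tau;\mathbb R)=O(\varepsilon_n)$ for every $\tau>0$.

Only values on $[-R,R]$ affect the regret, so functions such as $|t|$ are understood to be cut off smoothly outside a neighborhood of this interval. Define
$$\overline e(t,\tau)=\lim_{r\downarrow0}\limsup_{n\to\infty}\frac{E_n(\tau;[t-r,t+r])}{\varepsilon_n},$$
and define $\underline e$ in the same way with $\liminf$. Both are nonincreasing in $\tau$ and upper semicontinuous in $t$. Set
$$\overline b(t)=\lim_{\tau\uparrow\tau_H(t)}\overline e(t,\tau),\qquad \underline b(t)=\lim_{\tau\downarrow\tau_H(t)}\underline e(t,\tau).$$
These bounded Borel functions measure the part of $h_n$ that the data cannot resolve. The regret is obtained by applying the Lolas–Ying formula to them.

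**Theorem 3.1.** *Let Assumptions 1.1 and 3.1 hold, and let $H\in\mathcal P$.*

1. *Algorithm 3.1 satisfies*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \varepsilon_n^{-2}\sup_{\mu_A\in\mathcal N_\delta}\operatorname{Reg}(\hat\Psi;A,h_n)\le\int (f^*_{\overline b})^2\,d\hat H .$$
2. *If the noise is GOE and $\operatorname{supp}H\subset[-R+1,R-1]$, then*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \varepsilon_n^{-2}\,\mathcal R_n(h_n,H,\delta)\ge\int (f^*_{\underline b})^2\,d\hat H .$$

Let $\beta_\alpha$ be the uniform distance on $\mathbb R$ from $|x|^\alpha$ to the entire functions of exponential type at most 1. These are Bernstein's constants. They are finite, and $\beta_1=0.2801\ldots$; see [Lub]. In the next statement, an arrow means that both iterated limits in Theorem 3.1 equal the stated value.

**Corollary 3.1.** *Let the noise be GOE and $\operatorname{supp}H\subset[-R+1,R-1]$.*

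1. *If $h$ is continuous and piecewise $C^1$, then*
$$L^2\,\mathcal R_n(h,H,\delta)\to\int(f_b^*)^2d\hat H,\qquad b(t)=\frac{\pi\beta_1}{8}\,r_H(t)\,|h'(t+)-h'(t-)| .$$
2. *If $h(t)=|t|^\alpha$ with $\alpha>0$, then*
$$L^{2\alpha}\,\mathcal R_n(h,H,\delta)\to\int(f_b^*)^2d\hat H,\qquad b=\beta_\alpha\tau_H^{-\alpha}\,\mathbf 1_{\{0\}} .$$
3. *With the supremum taken over 1-Lipschitz functions,*
$$L^2\sup_h\mathcal R_n(h,H,\delta)\to\int(f_b^*)^2d\hat H,\qquad b=\frac{\pi^2}{8}\,r_H .$$

**Remark 3.1.** For a fixed continuous $h$, take $\varepsilon_n=1$. Then $\overline b=0$ for every $H$. By compactness of $\mathcal P$, the regret of $\hat\Psi$ tends to zero uniformly over $\|A\|\le R$. Thus $\hat\Psi$ is asymptotically as good as every shrinker, including data-dependent ones. Corollary 3.1 gives the next term of the minimax comparison with the oracle.

### 3.3. The Resolution Limit

**Theorem 3.2.** *Let Assumptions 1.1 hold.*

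1. *Let $\xi<\xi_*$. If the $h_n$ are entire of exponential type at most $\xi\log n$, and real and uniformly bounded on $\mathbb R$, then*
$$\sup_{\|A\|\le R}\operatorname{Reg}(\hat\Psi;A,h_n)\to0 .$$
2. *Let $\xi>\xi_*$ and $h_n(t)=\cos(\xi t\log n)$. If the noise is GOE and $R\ge1+\sqrt2$, then*
$$\liminf_{n\to\infty}\ \inf_\Psi\ \sup_{\|A\|\le R}\operatorname{Reg}(\Psi;A,h_n)>0 .$$

## 4. Limits of Spectrum Recovery

### 4.1. Frequencies That Can Be Recovered

Two spectra compatible with the same data agree near $t$ at frequencies below $\tau_H(t)L$.

**Theorem 4.1.** *Let $\nu,\nu'\in\mathcal P$ satisfy $\|m_{\hat\nu}-m_{\hat\nu'}\|_n\le2\kappa_n$, and put $S=m_\nu-m_{\nu'}$. The following hold uniformly over such pairs.*

1. *$|S(\zeta)|\le n^{-1+o(1)}$ whenever $|\zeta|\ge R+3$ or $|\operatorname{Im}\zeta|(1-\phi_\nu(\zeta))\ge\eta$.*
2. *For $H\in\mathcal P$, $t\in\mathbb R$ and $\tau<\tau_H(t)$, there are $r,\delta>0$ with the following property. If $\nu\in\mathcal N_\delta$, $g\in\mathcal B_n(\tau)$, and $\chi$ is smooth with support in $[t-r,t+r]$, then for every $N$,*
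$$\Big|\int\chi g\,d(\nu-\nu')\Big|\le C_NL^{-N}\|\chi\|_{C^{N+2}} .$$

### 4.2. Continuation of the Likelihood

Let $W=Z/\sqrt n$ with $Z$ GOE. Let $T$ be a measurable function of the eigenvalues of a symmetric matrix, with $|T|\le1$. Then
$$\mathcal E_T(A):=\mathbb E\,T(A+W)=\mathbb E\Big[T(W)\exp\Big(\frac n2\operatorname{tr}AW-\frac n4\operatorname{tr}A^2\Big)\Big]$$
extends to an entire function of a complex symmetric matrix $A$. The obvious bound on this extension is exponential in $n$. The next theorem shows that it stays bounded when one eigenvalue moves through the subordination domain. This is the source of the sharp constant in the lower bound.

**Theorem 4.2.** *Let $\gamma>0$. Let $\Gamma$ be an arc with real endpoints that otherwise lies in $\mathbb C^+$. Suppose that $\mathbf a\in[-R,R]^{n-1}$ takes at most $\sqrt n$ distinct values, takes each endpoint of $\Gamma$ at least $\gamma n$ times, and satisfies*
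$$\frac1n\sum_i|a_i-\zeta|^{-2}\ge1+\gamma\qquad(\zeta\in\Gamma).$$
*Then $|\mathcal E_T(\operatorname{diag}(\zeta,\mathbf a))|\le C$ for all $\zeta\in\Gamma$ and $n\ge C$, where $C$ depends only on $\Gamma,\gamma,R$.*

## 5. Proofs

We write $O^*(a)$ for a quantity bounded by $C\eta^{-C}a$. Section 5.2 uses the theorems of Section 4, whose proofs do not depend on it.

### 5.1. Proofs for Section 2

**Lemma 5.1.** *Let $\nu\in\mathcal P$, $z\in\mathbb C^+$ and $y=\operatorname{Im}z$.*

- *(a) If $\zeta\in\mathbb C^+$ and $|\Xi_\nu(\zeta)-z|\le a\le y/2$, then $|\zeta-\omega_\nu(z)|\le a(1+4y^{-2})$.*
- *(b) If $y\le1$, then $|1-m_\nu'(\omega_\nu(z))|\ge y^{2/3}/2$.*
- *(c) The map $(\nu,z)\mapsto\omega_\nu(z)$ is continuous on $\mathcal P\times(\mathbb C^+\cup\mathbb R)$.*
- *(d) $\nu(D_\nu)=1$.*

*Proof.* (a) Since $\Xi_\nu(\zeta)\in\mathbb C^+$, we have $\zeta=\omega_\nu(\Xi_\nu(\zeta))$. Now use $|\omega_\nu'(z)|\le1+(\operatorname{Im}z)^{-2}$.

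(b) Let $\omega=\omega_\nu(z)$ and $p=\operatorname{Im}m_\nu(\omega)$. Then $\phi_\nu(\omega)=p/(p+y)$, so
$$\operatorname{Re}(1-m_\nu'(\omega))=1-\phi_\nu(\omega)+2\int\Big(\operatorname{Im}\frac1{t-\omega}\Big)^2d\nu\ge\frac y{p+y}+2p^2 .$$
Consider separately $p\le y^{1/3}$ and $p>y^{1/3}$.

(c) Part (a) gives joint continuity for $z\in\mathbb C^+$. Part (b) gives $|\omega_\nu'|\le2y^{-2/3}$, and hence $|\omega_\nu(x+\mathrm iy)-\omega_\nu(x)|\le6y^{1/3}$ uniformly.

(d) If $t\notin D_\nu$, then $\nu([t-r,t+r])\le r^2$. Cover $[-R,R]\setminus D_\nu$ by $O(1/r)$ such intervals and let $r\downarrow0$. ∎

*Proof of Theorem 2.1.* **Step 1: the extremal measure.** On the plane slit along $\{x\in\mathbb R:|x|\ge\sqrt2\}$, let $Q=\sqrt{2-\zeta^2}$ with $\operatorname{Re}Q>0$, and put
$$\Theta(\zeta)=\frac{\zeta\,e^{Q/\sqrt2}}{\sqrt2+Q}.$$
Then $\Theta'/\Theta=Q/(\sqrt2\,\zeta)$, and $|\Theta|=1$ on the slits.

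Let $\Xi_*$ be holomorphic on $\mathbb C^+$ with imaginary part $U_*=\sqrt2\log|\Theta|$. Its derivative is $\mathrm iQ/\zeta=\sqrt{1-2/\zeta^2}$, and it is real on the slits. After adding a real constant, $\Xi_*=\zeta+1/\zeta+O(\zeta^{-3})$ at infinity.

The function $\zeta-\Xi_*$ is continuous up to $\mathbb R$, apart from a logarithmic singularity at 0. Its imaginary part on $\mathbb R$ is $\pi$ times the stated density. It is therefore the Stieltjes transform of $H_*$, and the expansion at infinity shows that $H_*$ has mass 1. Thus $\Xi_*=\Xi_{H_*}$.

Off the real axis it follows that $\phi_{H_*}>1$ exactly when $|\Theta|<1$. On the real axis, $\phi_{H_*}=\infty$ on $(-\sqrt2,\sqrt2)$, and $\phi_{H_*}=1-\Xi_*'\le1$ on the slits. Hence $D_{H_*}=\{|\Theta|<1\}$. The map $\Theta$ from this domain to the unit disc is proper and has a single simple zero, so it is conformal. Consequently
$$r_{H_*}(0)=1/\Theta'(0)=2\sqrt2/e .$$

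**Step 2: the inequality.** Translate so that $t=0$. Let $g_H=-\log|\psi_0^{-1}|$ on the component of $D_H$ containing 0, and $g_H=0$ elsewhere. On $\mathbb C^+$ define
$$U_H=(\operatorname{Im}\Xi_H)_+-\sqrt2\,g_H .$$
The two terms are nonzero on disjoint sets, and $U_{H_*}=U_*$. Since $(\operatorname{Im}\Xi_H)_+\le\operatorname{Im}\zeta$, the function $U_H$ extends continuously to $\mathbb R\setminus\{0\}$ and is nonpositive there.

Integrate over $\{\zeta\in\mathbb C^+:\epsilon<|\zeta|<\Lambda\}$, with $\epsilon\to0$ and $\Lambda\to\infty$. By Proposition 2.1, the Dirichlet integral of the first term is the area enclosed by $\mathbb R$ and the image of the outer semicircle under $\Xi_H$. Since $\Xi_H=\zeta+1/\zeta+O(\zeta^{-2})$, this area is $\pi\Lambda^2/2+o(1)$. By conformal invariance and symmetry, the second term contributes $2\pi\log(r_H(0)/\epsilon)+o(1)$. Hence $U_H\in W^{1,2}$ on the half-annulus. With $\ell=\log(r_H(0)/r_{H_*}(0))$,
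$$\int\big(|\nabla U_H|^2-|\nabla U_*|^2\big)=2\pi\ell+o(1).$$

Put $E=U_H-U_*$. The function $U_*$ is harmonic on the half-annulus and $C^1$ on its closure, so Green's formula writes $\int\nabla E\cdot\nabla U_*$ as a boundary integral with three parts.

- On the outer semicircle, $E=O(\Lambda^{-2})$, so the contribution is $o(1)$.
- On the inner semicircle, $E\to-\sqrt2\,\ell$ and the outward derivative of $U_*$ is asymptotic to $-\sqrt2/\epsilon$. The contribution is $2\pi\ell+o(1)$.
- The real axis contributes $-\int E\,\partial_yU_*\,dx\ge0$. Indeed, $\partial_yU_*=0$ for $|x|<\sqrt2$, while $\partial_yU_*\ge0$ and $E=U_H\le0$ for $|x|\ge\sqrt2$.

Since $|\nabla U_H|^2-|\nabla U_*|^2\ge2\nabla E\cdot\nabla U_*$, we obtain $2\pi\ell\ge4\pi\ell$. Thus $\ell\le0$. ∎

*Proof of Theorem 2.2.* Write $W=Z/\sqrt n$ and $\langle X\rangle=n^{-1}\operatorname{tr}X$. Let $G,G'$ be the resolvents of $\hat A$ at points $z,z'$ with $|\operatorname{Im}z|,|\operatorname{Im}z'|\ge\eta/2$. Let $X$ be $GB$ or $GBG'B'$, where $B,B'$ are deterministic of norm $O^*(1)$. Let $\partial_{ij}$ denote differentiation in the entry $W_{ij}=W_{ji}$.

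**Step 1: variances.** The resolvent identity gives
$$\sum_{i\le j}|\partial_{ij}\langle X\rangle|^2=O^*(1/n),\qquad \partial_{ij}^2\langle X\rangle=O^*(1/n).$$
For a function $F$ of one entry, Taylor's formula at 0 and the fourth-moment bound give
$$\operatorname{Var}F\le Cn^{-1}\mathbb E|F'|^2+Cn^{-2}\sup|F''|^2 .$$
The Efron–Stein inequality yields $\operatorname{Var}\langle X\rangle=O^*(n^{-2})$.

**Step 2: expectations.** For $i\ne j$, Taylor's formula gives
$$\mathbb E[W_{ij}X_{ji}]=n^{-1}\mathbb E\,\partial_{ij}X_{ji}+\tfrac12\mathbb E[W_{ij}^3]\,\mathbb E\,\partial_{ij}^2X_{ji}+O^*(n^{-2}).$$
Each term of $\partial_{ij}^2X_{ji}$ is a product of three matrix entries, in which each of $i,j$ occurs three times. At least one entry is therefore off-diagonal. Since $\sum_{ij}|Y_{ij}|\le n^{3/2}\|Y\|$ for every matrix $Y$, these terms contribute $O^*(1/n)$ to $\mathbb E\langle WX\rangle$. So do the remainders, the terms with $i=j$, and the products of two off-diagonal entries in $\partial_{ij}X_{ji}$. What remains is
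$$\mathbb E\langle WGB\rangle=-\mathbb E[\langle G\rangle\langle GB\rangle]+O^*(1/n),\tag{5.1}$$
$$\mathbb E\langle WGBG'B'\rangle=-\mathbb E[\langle G\rangle\langle GBG'B'\rangle+\langle GBG'\rangle\langle G'B'\rangle]+O^*(1/n).\tag{5.2}$$
By Step 1, the expectations of products factor within the same error.

For $z\in\mathbb C^+$, put $\zeta=z+\mathbb E\langle G\rangle$ and $M_0=(A-\zeta)^{-1}$. Then
$$G=M_0-M_0(W+\mathbb E\langle G\rangle)G.\tag{5.3}$$
With (5.1), this gives $\mathbb E\langle GB\rangle=\langle M_0B\rangle+O^*(1/n)$. Taking $B=I$ and using Lemma 5.1(a), we get $\zeta=\omega_{\mu_A}(z)+O^*(1/n)$. Together with Step 1, this shows $\mathbb E|\langle G\rangle-m_{\widehat{\mu_A}}(z)|=O^*(1/n)$. The mean value inequality on discs of radius $\eta/2$ gives the same bound for the expected $\|\cdot\|_n$ norm. Markov's inequality proves part 1.

**Step 3: overlaps.** Put $M=(A-\omega_{\mu_A}(z))^{-1}$. Take $z'\in\{z,\bar z\}$, with $M'=M$ or $M^*$ accordingly. Equations (5.2) and (5.3) give
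$$\mathbb E\langle GBG'B'\rangle=\langle MBM'B'\rangle+\mathbb E\langle GBG'\rangle\,\langle M'B'M\rangle+O^*(1/n).\tag{5.4}$$
Let $z=x+\mathrm i\eta$ and $B=h(A)-f_{h,\mu_A}(z)I$. Then $\|B\|\le2$, $\langle|M|^2\rangle<1$ and $\langle M^*BM\rangle=0$.

For $z'=\bar z$ and $B'=B$, the right side of (5.4) is $O(1)$. For $z'=z$, first take $B'=I$. Lemma 5.1(b) gives $\mathbb E\langle GBG\rangle=O(\eta^{-2/3})$. Taking $B'=B$ then gives the same bound for $\mathbb E\langle GBGB\rangle$. By the spectral theorem,
$$\frac1{4n\eta^2}\,\mathbb E\!\!\sum_{|\hat\lambda_i-x|\le\eta}\!\!(d_i-f_{h,\mu_A}(z))^2\le\mathbb E\langle(\operatorname{Im}G)B(\operatorname{Im}G)B\rangle\le C\eta^{-2/3}.$$
Summing over the $O(1/\eta)$ grid points handles all $|\hat\lambda_i|\le R+3$. The expected fraction of other eigenvalues is at most
$$\frac2\pi\Big(\pi-\int_{-R-3}^{R+3}\mathbb E\operatorname{Im}\langle G(x+\mathrm i\eta)\rangle\,dx\Big)=O(\eta),$$
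by Step 2 and Proposition 2.1. This proves part 2. ∎

### 5.2. Proofs for Section 3

Fix $v_0>0$ and put $V=\{x:v(x)\ge v_0\}$. We write $o_\delta(1)$ for a quantity that tends to zero when $n\to\infty$ and then $\delta\downarrow0$. By Lemma 5.1(c), uniformly in $\nu\in\mathcal N_\delta$ and $x\in V$,
$$\omega_\nu(x+\mathrm i\eta)=\omega_H(x)+o_\delta(1).\tag{5.5}$$
In the same limit, Theorem 2.2(1) shows that the expected empirical distribution of the $x_i$ converges weakly to $\hat H$, uniformly over $\mu_A\in\mathcal N_\delta$.

*Proof of Theorem 3.1(1).* Put $\nu=\mu_A$. By Theorem 2.2, up to an error $o(\varepsilon_n^2)$ we may assume that $\nu\in\mathcal C$ and replace $d_i$ by $f_{h_n,\nu}(z_i)$. Theorem 4.1 applies to $\nu$ and any $\nu'\in\mathcal C$. Let $z=x+\mathrm i\eta$ with $x$ in the grid, and put $\omega=\omega_\nu(z)$. Then $|\omega|\le R+6$ and $|\omega-\omega_{\nu'}(z)|\le2\kappa_n$.

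**Step 1: a rough bound at every grid point.** Choose $g\in\mathcal B_n(1/(2R+14))$ with $\|h_n-g\|_\infty\le C\varepsilon_n$. Then $|g|\le L\sqrt n$ on $|\zeta|\le R+7$. We have
$$\int\frac{g(t)}{t-\omega}\,d(\nu-\nu')=\int\frac{g(t)-g(\omega)}{t-\omega}\,d(\nu-\nu')+g(\omega)S(\omega).$$
Both terms are at most $n^{-1/2+o(1)}$ in modulus. This follows from Theorem 4.1(1), using Cauchy's formula on $|\zeta|=R+7$ for the first.

Take imaginary parts and divide by $\operatorname{Im}\omega\ge\eta$. Do the same with $g=1$. The denominators of $f_{g,\nu}$ and $f_{g,\nu'}$ are bounded below, and changing $\omega$ to $\omega_{\nu'}(z)$ costs $O^*(\kappa_n)$. Hence $|f_{g,\nu}(z)-f_{g,\nu'}(z)|\le n^{-1/2+o(1)}$. Since $f_{h,\nu}$ is an average of $h$,
$$|f_{h_n,\nu}(z)-f_{h_n,\nu'}(z)|\le C\varepsilon_n,\tag{5.6}$$
with $C$ independent of $v_0$ and $\delta$.

**Step 2: the sharp bound on $V$.** The function $\tau_H$ is continuous and larger than 1 on $D_H\cap\mathbb R$, so it is lower semicontinuous on $\mathbb R$. Hence $\overline b$ is upper semicontinuous. Fix a continuous $b>\overline b$ on $[-R,R]$.

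Around each $t\in[-R,R]$, choose an interval and a number $\tau<\tau_H(t)$ with two properties. Theorem 4.1(2) applies on the interval, and for large $n$ some $g\in\mathcal B_n(\tau)$ satisfies $|h_n-g|\le\varepsilon_nb$ on its intersection with $[-R,R]$. A finite smooth partition of unity gives $\tilde g=\sum_j\chi_jg_j$ with $|h_n-\tilde g|\le\varepsilon_nb$ on $[-R,R]$.

Let $x\in V$ and let $\delta$ be small. By (5.5), $\operatorname{Im}\omega\ge v_0/2$, so each derivative of $t\mapsto|t-\omega|^{-2}$ is uniformly bounded. Theorem 4.1(2), applied to the numerator and the denominator, gives
$$f_{\tilde g,\nu'}(z)=f_{\tilde g,\nu}(z)+o(\varepsilon_n).$$
With $g=1$, it also shows that $\nu'-\nu\to0$ weakly, uniformly over the pairs considered. Therefore
$$|f_{h_n,\nu'}(z)-f_{\tilde g,\nu}(z)|\le\varepsilon_nf_{b,\nu'}(z)+o(\varepsilon_n)\le\varepsilon_n\big(f_b^*(x)+o_\delta(1)\big).$$
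So the values $f_{h_n,\nu'}(z)$, $\nu'\in\mathcal C$, all lie in one interval with this half-length. Their midrange is within that distance of each of them, and in particular of $f_{h_n,\nu}(z)$.

**Step 3: summation.** Use Step 2 when $x_i\in V$ and (5.6) otherwise. By the portmanteau theorem, the limit in part 1 is at most
$$\int(f_b^*)^2d\hat H+C\hat H(v\le v_0).$$
Let $v_0\downarrow0$ and then $b\downarrow\overline b$. ∎

For the lower bound, fix $s\in(0,1)$ and a compact set $J_0\subset D_H\cap\mathbb R$. For $t\in J_0$ put
$$K_t=\psi_t(\{|w|\le\sqrt s\}),\qquad J_t=\psi_t([-s,s]),\qquad b(t)=\underline e(t,\tau_H(t)/s^3),$$
and put $b=0$ off $J_0$. The maps $\psi_t$ commute with conjugation. The support assumption gives $K_t\cap\mathbb R\subset[-R,R]$.

We use the standard almost analytic extension of a smooth compactly supported function $\chi$. Given $N$ and $r$, it is a function $\tilde\chi$ supported in $\operatorname{supp}\chi+\mathrm i[-r,r]$, equal to $\chi$ on $\mathbb R$, with
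$$|\bar\partial\tilde\chi(x+\mathrm iy)|\le C_{N,r}\|\chi\|_{C^{N+1}}|y|^N .$$

**Lemma 5.2.** *Fix $t\in J_0$ and a small $r>0$. For large $n$ there are probability measures $\pi^\pm$ on $J_t$, each with $O(L^2)$ atoms and mass at most $2r$ outside $[t-r,t+r]$, such that $\Delta=\pi^+-\pi^-$ satisfies*
$$\Delta(h_n)\ge2s\,b(t)\,\varepsilon_n,\qquad |\Delta(F)|\le Cn^{-1/s}\sup_{K_t}|F|\tag{5.7}$$
*for every $F$ holomorphic near $K_t$.*

*Proof.* If $b(t)=0$, take $\pi^\pm=\delta_t$. Otherwise choose a continuous weight $q$ with $r\le q\le1$, equal to 1 near $t$ and to $r$ outside $[t-r,t+r]$. Let $\mathcal F$ be the convex set of functions holomorphic near $K_t$, real on the real axis, with $\sup_{K_t}|F-F(t)|\le n^{1/s}$. We claim that for large $n$,
$$\inf_{F\in\mathcal F}\ \sup_{J_t}q|h_n-F|\ge s\,b(t)\,\varepsilon_n.\tag{5.8}$$

Suppose that some $F$ violates this along a subsequence. Then $|F|\le C$ on $J_t$ and $|F|\le Cn^{1/s}$ on $K_t$. The two-constants theorem on the two halves of $\{|w|<s\}$ gives
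$$|F(\psi_t(w))|\le Cn^{u(w)/s},\qquad u(w)=\frac2\pi\Big|\arg\frac{s+w}{s-w}\Big| .$$
As $\zeta=\psi_t(w)\to t$, we have $u(w)=(1+o(1))\tau_H(t)|\operatorname{Im}\zeta|/s$. So $|F(\zeta)|\le Cn^{\tau'|\operatorname{Im}\zeta|}$ in a fixed neighborhood of $t$, for some $\tau'<\tau:=\tau_H(t)/s^3$.

Let $\chi$ be a smooth cutoff equal to 1 near $t$, with $\tilde\chi$ supported in that neighborhood. Stokes' formula for $\tilde\chi Fe^{\mathrm i\xi\zeta}$, in the half-plane where the exponential decays, gives
$$|\widehat{\chi F}(\xi)|\le C_N(|\xi|-\tau'L)^{-N}\qquad(|\xi|>\tau'L)$$
for every $N$. Deleting the frequencies $|\xi|>\tau L$ produces $g\in\mathcal B_n(\tau)$ with $\|g-\chi F\|_\infty=o(\varepsilon_n)$. Hence $E_n(\tau;J)\le(sb(t)+o(1))\varepsilon_n$ on a fixed interval $J$ around $t$. This contradicts the definition of $b(t)$ and proves (5.8).

By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $J_t$ with
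$$\int q^{-1}d|\lambda|\le1,\qquad \lambda(h_n)-\sup_{F\in\mathcal F}\lambda(F)\ge s\,b(t)\,\varepsilon_n .$$
The set $\mathcal F$ is symmetric and contains all real constants. Therefore $\lambda(1)=0$ and $|\lambda(F)|\le Cn^{-1/s}\sup_{K_t}|F|$. The last bound extends to $F$ that are not real on the axis, by splitting $F$ with the help of $\overline{F(\bar\zeta)}$. The measures
$$\pi^\pm=2\lambda^\pm+(1-2\lambda^+(J_t))\delta_t$$
have all the required properties except finite support.

By Carathéodory's theorem, we can replace each by a probability measure with $O(L^2)$ atoms while preserving the integrals of $h_n$, of $\mathbf 1_{[t-r,t+r]}$, and of all polynomials of degree at most $L^2$. Since $J_t$ lies in the interior of $K_t$, such polynomials approximate $F$ on $J_t$ within $Ce^{-cL^2}\sup_{K_t}|F|$. Thus (5.7) is preserved. ∎

*Proof of Theorem 3.1(2).* **Step 1: reduction to shrinkers.** Projecting $\Psi$ onto the symmetric matrices of norm at most $\|h_n\|_\infty$ does not increase its loss. By Jensen's inequality and orthogonal invariance, replacing $\Psi$ by the Haar average of $O^\top\Psi(O\hat AO^\top)O$ does not increase its maximal regret.

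The resulting estimator is equivariant. It commutes with the reflection along each $\hat w_i$, so it is diagonal in that basis. We may therefore assume $\Psi=\sum_i\tilde d_i\hat w_i\hat w_i^\top$, where the $\tilde d_i$ are bounded functions of the eigenvalues of $\hat A$.

**Step 2: two priors.** The set $K=\bigcup_{t\in J_0}K_t$ lies within bounded hyperbolic distance of $J_0$, so it is relatively compact in $D_H$. The function $\phi_\nu(\zeta)$ is jointly lower semicontinuous. Hence there is $\gamma>0$ such that, for all small $\delta$,
$$\phi_\nu\ge1+2\gamma\ \text{ on a fixed neighborhood of }K,\qquad\nu\in\mathcal N_\delta.\tag{5.9}$$
By the law of large numbers and equicontinuity in $x$, there are points $t_1,\dots,t_M$ whose empirical measure lies in $\mathcal N_{\delta/2}$ and which satisfy
$$\frac1M\sum_j\frac{b(t_j)}{|t_j-\omega_H(x)|^2}\ge f_b^*(x)-\delta\qquad(x\in V).\tag{5.10}$$
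We may assume $H(J_0)>0$ and that some $t_j$ lies in $J_0$.

Fix $r$ much smaller than $\delta$. For $t_j\in J_0$, take $\pi_j^\pm$ from Lemma 5.2. Otherwise take $\pi_j^\pm=\delta_{t_j}$. Put $\Delta_j=\pi_j^+-\pi_j^-$.

Under the prior $\Pi_\pm$, the matrix $A$ is diagonal with independent entries. For each $j$, it has $n'=\lfloor(1-r)n/M\rfloor$ entries with law $\pi_j^\pm$. The remaining entries are deterministic and are divided evenly among the points $\psi_{t_j}(\sqrt s)$ and $\psi_{t_j}(-\sqrt s)$ with $t_j\in J_0$.

**Step 3: the priors are indistinguishable.** Pass from $\Pi_-$ to $\Pi_+$ by changing the law of one entry at a time. At each stage, Hoeffding's inequality shows that, with probability at least $1-e^{-cn}$, at most $3rn$ of the other random entries leave their intervals $[t_j-r,t_j+r]$. On this event the empirical measure lies in $\mathcal N_\delta$, with or without the entry being changed.

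Suppose that this entry belongs to group $j$, with $t_j\in J_0$. Condition on the vector $\mathbf a$ of other entries, on the event above. It takes $O(L^2)$ distinct values. By (5.9), Theorem 4.2 applies to the upper half of $\partial K_{t_j}$, with a smaller $\gamma$ if necessary.

By reflection and the maximum principle, $F(\zeta)=\mathcal E_T(\operatorname{diag}(\zeta,\mathbf a))$ is bounded by $C$ on $K_{t_j}$. By (5.7), changing the law of the entry changes the conditional mean of $T$ by at most $Cn^{-1/s}$. The laws of the eigenvalues of $\hat A$ under the two priors are therefore at total variation distance
$$O(n^{1-1/s})=o(\varepsilon_n^2).\tag{5.11}$$

**Step 4: the oracles are separated.** Let $\nu_\pm\in\mathcal N_\delta$ be the mean of $\mu_A$ under $\Pi_\pm$, and put $f_\pm=f_{h_n,\nu_\pm}$. The integral of a bounded function against $\mu_A$ has variance at most $1/n$ times its squared supremum. By Lemma 5.1(a) and Chebyshev's inequality,
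$$\mathbb E_\pm|f_{h_n,\mu_A}(x+\mathrm i\eta)-f_\pm(x+\mathrm i\eta)|^2=O^*(1/n)$$
at each grid point. Summing over the grid and using Theorem 2.2 gives
$$n^{-1}\mathbb E_\pm\sum_i(d_i-f_\pm(z_i))^2=O(\eta^{1/3}).\tag{5.12}$$

Let $x\in V$, $z=x+\mathrm i\eta$ and $\omega=\omega_{\nu_+}(z)$. Since $\phi_{\nu_+}(\omega)<1$, (5.9) keeps $\omega$ at a fixed positive distance from $K$. We have $\nu_+-\nu_-=(n'/n)\sum_j\Delta_j$, so (5.7) gives $(m_{\nu_+}-m_{\nu_-})(\omega)=O(1/n)$. Lemma 5.1(a) then gives $\omega_{\nu_-}(z)=\omega+O^*(1/n)$.

Put $k(t)=1/((t-\omega)(t-\bar\omega))$. This function is holomorphic and bounded near $K$. On $\mathbb R$ it is bounded and Lipschitz, with constants depending only on $v_0$. The denominators of $f_\pm(z)$ are $1-O(\eta)$, so
$$f_+(z)-f_-(z)=\frac{n'}n\sum_j\Delta_j(h_nk)+O(\eta).$$
Choose $g\in\mathcal B_n(1/2)$ with $\|h_n-g\|_\infty\le C\varepsilon_n$, and decompose
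$$\Delta_j(h_nk)=k(t_j)\Delta_j(h_n)+\Delta_j\big((h_n-g)(k-k(t_j))\big)+\Delta_j\big(g\,(k-k(t_j))\big).$$
The first term is at least $2s\varepsilon_nb(t_j)k(t_j)$. The second is $O(r\varepsilon_n)$, with a constant independent of $r$ and $\delta$. The third is $O(Ln^{-1/2})$ by (5.7), because $|\operatorname{Im}\zeta|<1$ on $K$. With (5.5) and (5.10), we obtain
$$f_+(z)-f_-(z)\ge2\varepsilon_n\big(sf_b^*(x)-o_\delta(1)\big).$$

**Step 5: conclusion.** We have
$$\tfrac12(\tilde d_i-f_+(z_i))^2+\tfrac12(\tilde d_i-f_-(z_i))^2\ge\tfrac14(f_+(z_i)-f_-(z_i))^2 .$$
Both priors satisfy $\mu_A\in\mathcal N_\delta$ except with exponentially small probability. By (5.11) and (5.12),
$$\mathcal R_n(h_n,H,\delta)\ge\frac1{4n}\mathbb E_+\sum_i(f_+(z_i)-f_-(z_i))^2-o(\varepsilon_n^2).$$
Step 4 and the portmanteau theorem show that the limit in part 2 is at least $s^2\int_{v>v_0}(f_b^*)^2d\hat H$. Let $v_0\downarrow0$, $s\uparrow1$ and $J_0\uparrow D_H\cap\mathbb R$. Lemma 5.1(d) and monotone convergence complete the proof. ∎

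*Proof of Corollary 3.1.* We first record a compactness argument. Let $\varepsilon_n=L^{-\alpha}$ with $\alpha\ge0$. Suppose that $L^\alpha h_n(t_n+x/L)=p(x)$ for $|x|\le rL$, where $p$ is fixed and $|p(x)|\le C(1+|x|)^\alpha$. Suppose also that, along a subsequence, functions $g_n$ of type $\tau L$ and bounded by $CL$ approximate $h_n$ within $a\varepsilon_n$ on $[t_n-r,t_n+r]$.

Then $G_n(x)=L^\alpha g_n(t_n+x/L)$ is bounded by $C(1+|x|)^{\alpha+1}$ on $\mathbb R$. The Phragmén–Lindelöf principle gives
$$|G_n(\zeta)|\le C(1+|\zeta|)^{\alpha+1}e^{\tau|\operatorname{Im}\zeta|}.$$
By Montel's theorem, there is an entire $G$ of type at most $\tau$ with $\sup_{\mathbb R}|p-G|\le a$. We need two cases.

- If $p=|x|^\alpha$, scaling gives $a\ge\beta_\alpha\tau^{-\alpha}$.
- If $p$ is a cosine or a centered triangular wave of period $2\pi/\xi$, and $\tau<\xi$, then $a\ge\|p\|_\infty$. Otherwise $G$ would be bounded on $\mathbb R$ and change sign in every half-period. Jensen's formula would then give $2\xi/\pi\le2\tau/\pi$.

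*Part 2.* The first case gives $\underline e(0,\tau)\ge\beta_\alpha\tau^{-\alpha}$. Conversely, write $h=|t|^\alpha\chi$ with a smooth cutoff $0\le\chi\le1$. Take $\tau'<\tau$ and a nearly best approximation $G$ of $|x|^\alpha$ of type $\tau'$. Let $\chi_n$ be a smooth Fourier truncation of $\chi$ at frequency $(\tau-\tau')L$. Then $\chi_n-\chi=O(L^{-N})$ in every Schwartz seminorm, for every $N$.

The functions $L^{-\alpha}G(Lt)\chi_n(t)$ verify Assumption 3.1. Letting $\tau'\uparrow\tau$ gives $\overline e(0,\tau)\le\beta_\alpha\tau^{-\alpha}$. At $t\ne0$, smoothness gives $\overline e(t,\tau)=0$. Apply Theorem 3.1.

*Part 1.* Take $\varepsilon_n=1/L$. Jackson's theorem gives Assumption 3.1, and it gives error $o(1/L)$ for a compactly supported $C^1$ function. Near $t$, the function $h(x)$ is the sum of $\frac12(h'(t+)-h'(t-))|x-t|$ and a $C^1$ function. The computation in part 2 gives
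$$\overline e(t,\tau)=\underline e(t,\tau)=\frac{\beta_1|h'(t+)-h'(t-)|}{2\tau},$$
and Theorem 3.1 applies.

*Part 3.* Normalize $h(0)=0$ and extend $h$ by constants outside $[-R,R]$. By the Favard–Akhiezer–Krein theorem [A], a 1-Lipschitz function on $\mathbb R$ is within $\pi/(2\Omega)$ of an entire function of type $\Omega$. Hence $\overline b\le\pi/(2\tau_H)$ for every 1-Lipschitz sequence $(h_n)$. If the claimed upper bound failed, we could choose offending functions along sequences $\delta_k\downarrow0$ and $n_k\uparrow\infty$. They would form a single sequence contradicting Theorem 3.1(1).

For the lower bound, choose finitely many disjoint closed intervals in $D_H\cap\mathbb R$ whose interiors carry almost all the mass of $H$, with $\tau_H$ almost constant on each. Let $\xi_j$ slightly exceed the maximum of $\tau_H$ on the $j$th interval. On that interval, let $h_n$ be the centered triangular wave with slopes $\pm1$ and period $2\pi/(\xi_jL)$. Interpolate linearly between the intervals and extend by constants.

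For large $n$, this function is 1-Lipschitz and is $O(1/L)$. The second case above gives $\underline b\ge\pi/(2\xi_j)$ inside the $j$th interval. Apply Theorem 3.1(2) and refine the choice. Finally, $\pi/(2\tau_H)=\pi^2r_H/8$ on $D_H\cap\mathbb R$. ∎

*Proof of Theorem 3.2.* Take $\varepsilon_n=1$, so that Assumption 3.1 holds.

In part 1, Theorem 2.1 gives $\overline b=0$ on $D_H\cap\mathbb R$ for every $H$. Hence $f^*_{\overline b}=0$. Theorem 3.1(1) and compactness of $\mathcal P$ prove the claim.

In part 2, take $H=H_*$. Then $\tau_H<\xi$ on an interval around 0, and this interval has positive $H_*$-measure. The compactness argument in the preceding proof, with $\alpha=0$, gives $\underline b\ge1$ there. The lower bound in Theorem 3.1(2) is therefore positive. ∎

### 5.3. Proofs for Section 4

*Proof of Theorem 4.1.* **Part 1.** By symmetry, take $\operatorname{Im}\zeta\ge0$. Suppose first that $|\zeta|\le R+3$ and $(1-\phi_\nu(\zeta))\operatorname{Im}\zeta\ge\eta$. Then $z=\Xi_\nu(\zeta)$ satisfies $\operatorname{Im}z\ge\eta$ and $|z|\le R+4$, and $\zeta=\omega_\nu(z)$. Hence
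$$|S(\zeta)|\le|m_{\hat\nu}(z)-m_{\hat\nu'}(z)|+|m_{\nu'}(\omega_{\nu'}(z))-m_{\nu'}(\omega_\nu(z))|\le2\kappa_n(1+\eta^{-2}).$$
This bound covers the circle $|\zeta|=R+2$, apart from two arcs of length $O(\eta)$. On and outside that circle, $S$ is holomorphic and $|S|\le1$. Subharmonicity of $\log|S|$ gives the claim for $|\zeta|\ge R+3$.

**Part 2.** For small $a>0$, let
$$G_a=\{\phi_H>1-a\}\cup\{|\operatorname{Im}\zeta|<a\}.$$
This is a symmetric, simply connected domain contained in the strip $|\operatorname{Im}\zeta|<(1-a)^{-1/2}$. Let $\Phi$ map it conformally onto $\{|\operatorname{Im}\zeta|<1\}$, with $\Phi(t)=0$ and $\Phi'(t)>0$. The target strip has conformal radius $4/\pi$ at 0, and the Schwarz lemma gives $\Phi'(t)\ge\sqrt{1-a}$.

As $a\downarrow0$, the domains decrease to $\{\phi_H\ge1\}\cup\mathbb R$. The interior of this set is $D_H$, because $\phi_H$ is strictly decreasing in $|\operatorname{Im}\zeta|$. For $t\in D_H$, Carathéodory's kernel theorem therefore gives $\Phi'(t)\to\tau_H(t)$. Whether or not $t\in D_H$, we can thus fix $a$ and $\tau'$ with $\tau<\tau'<\Phi'(t)$.

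For small $\delta$, we have $\phi_\nu\le1-a/2$ outside $G_a$. Part 1 gives $|S|\le n^{-1+o(1)}$ there. The set $\mathbb C^+\setminus G_a$ is stable under upward translation, and $|S|\le2/\operatorname{Im}\zeta$ on $\mathbb C^+$. For $0<y'\le1$, the maximum principle for subharmonic functions bounded above gives
$$\log|S(\zeta+\mathrm iy')|\le\log(2/y')-(1-o(1))L\operatorname{Im}\Phi(\zeta)\qquad(\zeta\in G_a\cap\mathbb C^+).$$
Take $y'$ to be a small fixed fraction of $y$, and $\zeta=x+\mathrm i(y-y')$. For some $r>0$ we obtain
$$|S(x+\mathrm iy)|\le Cy^{-1}n^{-\tau'y}\qquad(|x-t|\le r,\ 0<y\le r).$$
Let $\tilde\chi$ be an almost analytic extension of order $N+1$. The Cauchy–Pompeiu formula gives
$$\Big|\int\chi g\,d(\nu-\nu')\Big|\le\frac1\pi\iint|\bar\partial\tilde\chi|\,|g|\,|S|\le C\|\chi\|_{C^{N+2}}\,L\int_0^ry^Ne^{-(\tau'-\tau)Ly}\,dy .$$
The last integral is $O(L^{-N-1})$. ∎

*Proof of Theorem 4.2.* Each homogeneous Taylor term of $\mathcal E_T$ is an orthogonally invariant polynomial on real symmetric matrices. It is therefore a polynomial in the traces of powers. Consequently, for complex symmetric $A$, the value $\mathcal E_T(A)$ depends only on the characteristic polynomial of $A$.

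Let $t_j$ range over the values that $\mathbf a$ takes with multiplicity $n_j\ge n^{1/4}$, and put $p_j=n_j/n$. The other values account for at most $n^{3/4}$ entries. For a complex vector $u=(u_j)$, define
$$\|u\|^2=\sum_j\frac{|u_j|^2}{p_j},\qquad F_u(x)=1-\sum_j\frac{u_j}{x-t_j}.$$
Given $u^1,\dots,u^q$, choose real orthonormal vectors $e_j^1,\dots,e_j^q$ in the coordinate subspace on which $\mathbf a$ equals $t_j$. Put
$$y^\alpha=\sum_j\sqrt{u_j^\alpha}\,e_j^\alpha,\qquad P=\sum_{\alpha=1}^qy^\alpha(y^\alpha)^\top .$$
For $B=\operatorname{diag}(\zeta,\mathbf a)$, the matrix determinant lemma shows that $B+P$ has characteristic polynomial
$$(x-\zeta)\prod_i(x-a_i)\prod_{\alpha}F_{u^\alpha}(x).\tag{5.13}$$

**Step 1: a second-moment bound.** Fix $q$ and $\theta<1$. We claim that if $\zeta$ is real and all $\|u^\alpha\|\le\theta$, then $|\mathcal E_T(B+P)|\le C(q,\theta)$ for large $n$.

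By (5.13), we may choose the frames $(e_j^\alpha)_\alpha$ independently and uniformly at random. Then
$$\mathcal E_T(B+P)=\mathbb E[T(B+W)\mathcal L(W)],\qquad \mathcal L(W)=\mathbb E_P\exp\Big(\frac n2\operatorname{tr}PW-\frac n4\operatorname{tr}P^2\Big).$$
Let primes denote an independent copy of the frames. Gaussian integration gives
$$\mathbb E|\mathcal L|^2=\mathbb E\exp\Big(\frac n2\operatorname{tr}P\overline{P'}\Big)\le\mathbb E\exp\Big(\frac n2\sum_{\alpha,\beta}X_{\alpha\beta}^2\Big),$$
where
$$X_{\alpha\beta}=\sum_jc_j^{\alpha\beta}\,(e_j^\alpha)^\top e_j'^{\,\beta},\qquad c_j^{\alpha\beta}=\operatorname{Re}\Big(\sqrt{u_j^\alpha}\ \overline{\sqrt{u_j^\beta}}\Big).$$
By Cauchy–Schwarz, $\sum_j(c_j^{\alpha\beta})^2/p_j\le\theta^2$.

A uniform unit vector $e\in\mathbb R^d$ satisfies $\mathbb E\exp(e^\top y)\le\exp(|y|^2/2d)$. Condition on the primed frames and expose the other vectors one at a time. Each is uniform on the sphere of a subspace of dimension at least $n_j-q=(1-o(1))n_j$. For real $g_{\alpha\beta}$ and large $n$, it follows that
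$$\mathbb E\exp\Big(\sqrt n\sum g_{\alpha\beta}X_{\alpha\beta}\Big)\le\exp\Big(\frac\theta2\sum g_{\alpha\beta}^2\Big).$$
Averaging over independent standard Gaussian $g_{\alpha\beta}$ gives $\mathbb E|\mathcal L|^2\le(1-\theta)^{-q^2/2}$. This proves the claim.

**Step 2: creating and moving zeros.** Let $t_*$ be an endpoint of $\Gamma$. If $|b-t_*|\le\sqrt\gamma/2$, then
$$\frac{x-b}{x-t_*}=F_u(x)\quad\text{for some }u\text{ with }\|u\|\le\tfrac12.\tag{5.14}$$
Together with Step 1, this proves the theorem within distance $\sqrt\gamma/2$ of either endpoint. It remains to treat a compact subarc $\Gamma'\subset\mathbb C^+$, which we choose with one end within $\sqrt\gamma/4$ of $t_*$.

For $c\in\Gamma'$ and large $n$, we have $\phi(c):=\sum_jp_j|c-t_j|^{-2}\ge1+\gamma/2$. Define
$$u(c)_j=\frac{p_j}{\phi(c)(\bar c-t_j)} .$$
Then $F_{u(c)}(c)=0$ and $\|u(c)\|^2=1/\phi(c)\le(1+\gamma/2)^{-1}$.

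If $F_u(b)=0$ with $b\in\mathbb C^+$, comparison of residues gives
$$\frac{x-b'}{x-b}F_u(x)=F_{u'}(x),\qquad u_j'=u_j\frac{t_j-b'}{t_j-b},\qquad\|u'\|\le\Big(1+\frac{|b-b'|}{\operatorname{Im}b}\Big)\|u\| .\tag{5.15}$$
Let $y_0=\min_{\Gamma'}\operatorname{Im}c$. Choose $0<\rho<\min(y_0,\sqrt\gamma/4)$ and $\theta\in[1/2,1)$ so that
$$\Big(1+\frac{3\rho}{y_0-\rho}\Big)(1+\gamma/2)^{-1/2}\le\theta .$$

There is an integer $m$, independent of $n$, $\mathbf a$ and $c$, such that $F_{\xi u(c)}$ has a zero within $\rho$ of $c$ whenever $|\xi-1|\le2\pi/m$. Indeed, the functions $1-F_{u(c)}$ are Cauchy transforms of measures on $[-R,R]$ with total variation at most 1, so they form a normal family. Every limit equals 1 at the limit of $c$ and vanishes at infinity, and hence is nonconstant. A sequence of counterexamples with $\xi\to1$ would contradict Hurwitz's theorem.

**Step 3: moving the complex eigenvalue to the real axis.** Given $\zeta\in\Gamma'$, choose points $c_1=\zeta,c_2,\dots,c_M$ on $\Gamma'$ with consecutive distances at most $\rho$ and $|c_M-t_*|\le\sqrt\gamma/4$. The number $M$ can be bounded independently of $\zeta$. Form $P$ from the $Mm$ vectors
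$$e^{2\pi\mathrm ik/m}u(c_l),\qquad1\le k\le m,\quad1\le l\le M .$$
With $B=\operatorname{diag}(\zeta,\mathbf a)$, the maximum principle gives
$$|\mathcal E_T(B)|\le\max_{|\xi|=1}|\mathcal E_T(B+\xi P)| .$$

Fix $|\xi|=1$. The characteristic polynomial of $B+\xi P$ is (5.13), with every vector multiplied by $\xi$. For each $l$, one of the $m$ factors belonging to $c_l$ has a zero $b_l$ within $\rho$ of $c_l$. Put $b_0=\zeta$. Then $|b_l-b_{l-1}|\le3\rho$, and
$$x-\zeta=(x-t_*)\cdot\frac{x-b_M}{x-t_*}\cdot\prod_{l=1}^M\frac{x-b_{l-1}}{x-b_l}.$$
Use (5.15) to absorb the $l$th ratio in the product into the factor that vanishes at $b_l$. Use (5.14) for the middle factor.

The characteristic polynomial now has the form (5.13), with the real number $t_*$ in place of $\zeta$ and with $Mm+1$ vectors of norm at most $\theta$. Step 1 bounds $|\mathcal E_T(B+\xi P)|$ by a constant, uniformly in $\xi$ and $\zeta$. ∎

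## References

- [A] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.
- [ATV] O. Arizmendi, P. Tarrago, C. Vargas. Subordination methods for free deconvolution. arXiv:1711.08871.
- [B] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).
- [BABP] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. arXiv:1502.06736.
- [CEH] G. Cipolloni, L. Erdős, J. Henheik. On a Rosenzweig–Porter-type model. arXiv:2607.02446.
- [CEHK] G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Gaussian fluctuations in the equipartition principle for Wigner matrices. arXiv:2301.05181.
- [CES] G. Cipolloni, L. Erdős, D. Schröder. Eigenstate thermalization hypothesis for Wigner matrices. arXiv:2012.13215.
- [CL] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).
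- [GH] Y. Grabovsky, N. Hovsepyan. Optimal error estimates for analytic continuation in the upper half-plane. arXiv:1812.05715.
- [J] J. A. Jenkins. *Univalent Functions and Conformal Mapping*. Springer, 1958.
- [KKP] A. Khorunzhy, B. Khoruzhenko, L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37 (1996).
- [LNS] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).
- [LP] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151 (2011).
- [Lu] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
- [Lub] D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25 (2007).
- [LY] P. Lolas, L. Ying. Shrinkage estimation of functions of large noisy symmetric matrices. arXiv:2106.05183.
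- [MNPRT] M. Maïda, T. D. Nguyen, T. M. Pham Ngoc, V. Rivoirard, V. C. Tran. Statistical deconvolution of the free Fokker–Planck equation at fixed time. arXiv:2006.11899.
- [PWBM] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46 (2018).
- [T] P. Tarrago. Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.
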